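# Overlap in High-Order Local Graph Clustering: A Rearrangement Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HOSPLOC algorithm of Zhou et al. searches near a seed vertex for a cluster that preserves a chosen network motif. Its effectiveness theorem concerns a cluster $C$ whose high-order conductance is small relative to the algorithm's constants. If the seed lies in the diffusion core of $C$, then every non-empty output meets $C$ in volume at least $2^{b-1}$, where $2^b$ is the requested minimum volume. This article gives a simpler proof under the same hypotheses. First (*Proof*), we derive the theorem in one chain of inequalities, using the fact that any $p$ numbers from a list sum to at least the $p$ smallest. Second (*Generalization*), we obtain an overlap certificate for the sweep sets of any nonnegative vector, given a bound on its mass outside $C$. Third (*Sharpness*), we exhibit a run, with suitably chosen constants, whose overlap is exactly $2^{b-1}$.

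CCS Concepts: • **Mathematics of computing → Graph algorithms**

Additional Key Words and Phrases: Local clustering, network motif, sweep set, rearrangement

## 1 INTRODUCTION

Local clustering algorithms explore a large network from one seed vertex. Many of them diffuse mass from the seed, sort the vertices by mass per unit of degree, and return an initial segment of that order, called a *sweep set*. HOSPLOC, introduced by Zhou et al. [9, 10], drives the diffusion by a user-specified motif such as a triangle, a loop, or a star. Its main guarantee [10, Theorem 1] says that a non-empty output overlaps the intended cluster substantially, provided that the cluster has small high-order conductance and the seed lies in its diffusion core.

The published proof follows the analysis of Nibble by Spielman and Teng [7, Lemma 2.8]. It constructs a second sweep set inside the output, bounds the volume of that set outside the cluster by Markov's inequality, and transfers the result back to the output. We consider three questions. First (*Q1. Proof*), can one argue directly about the returned set? Second (*Q2. Generalization*), what does a direct argument give beyond the theorem? Third (*Q3. Sharpness*), can the bound $2^{b-1}$ be attained?

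Our answer starts from the sorted list that defines the algorithm's stopping test. An output of volume $z$ corresponds to the first $z$ entries $a_1\ge\dots\ge a_z$. If its overlap with the cluster has volume $y$, then $z-y$ of these entries lie outside the cluster. The escaped mass is therefore at least $a_{y+1}+\dots+a_z$. When $y<2^{b-1}$, this is more than the diffusion core permits.

The contributions are as follows.

1. **Proof.** We prove the effectiveness theorem with its original hypotheses and constants, for motifs of every order. The proof uses no auxiliary set and no lemma.
2. **Generalization.** Given a bound on the escaped mass, the same inequality certifies overlap for any nonnegative vector. It can succeed where the earlier threshold estimate gives nothing.
3. **Sharpness.** We give a run that attains the bound for one admissible choice of constants.

The earlier proof is already short, so the saving is modest in absolute terms; Remark 2 lists the steps removed. The running-time lemmas of [10] are separate results and are not treated here.

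Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 describes the algorithm and proves the theorem. Section 5 gives the generalizations, Section 6 gives the extremal example, and Section 7 concludes.

## 2 RELATED WORK

### 2.1 Local Spectral Clustering on Graphs

In [5, 6], Lovász and Simonovits study random walks through a concave curve $I(q,s)$, the largest mass of $q$ that fits fractionally into volume $s$. In [7], Spielman and Teng build Nibble on this curve. Their Lemma 2.8 is the closest predecessor of the theorem proved here, and its proof is the simplest earlier one we know. In [1], Andersen, Chung, and Lang obtain an overlap guarantee for personalized PageRank by similar threshold reasoning.

Our ingredients come from this line of work. The sorted list is the sequence of increments of the Lovász–Simonovits curve, and spreading a vertex's mass over its edges is a standard device [1]. Our key inequality is a complementary form of the known fact that a set of volume $s$ has mass at most $I(q,s)$ [7, Equation (3)]. What we add is the observation that applying this fact to the overlap itself proves the theorem at once.

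### 2.2 High-Order Markov Chain Models

In [4], Li and Ng study a rank-one approximation to the limiting distribution of a high-order Markov chain. Related approximations underlie multilinear PageRank [3] and tensor spectral clustering [2]. Zhou et al. [9, 10] combine this approximation with Nibble's truncation, while Yin et al. [8] run personalized PageRank on a motif-weighted graph. The algorithm, the high-order definitions, and the statement of Theorem 1 below are due to Zhou et al.

## 3 PROBLEM DEFINITION

Let $G=(V,E)$ be an undirected, unweighted graph with adjacency matrix $A$ and degree matrix $D$. As in [10], the lazy walk matrix is $M=(A^TD^{-1}+I)/2$, so all degrees are taken to be positive. Table 1 collects the remaining notation.

**Table 1. Symbols**

| Symbol | Meaning |
|---|---|
| $d(u)$, $\chi_u$ | degree and indicator vector of vertex $u$ |
| $\bar S$ | complement $V\setminus S$ |
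| $\mu(S)$ | volume $\sum_{u\in S}d(u)$ |
| $q(S)$ | mass $\sum_{u\in S}q(u)$ |
| $\Phi(S)$ | conductance $\lvert E(S,\bar S)\rvert/\min\{\mu(S),\mu(\bar S)\}$ |
| $l$ | $\lceil\log_2(\mu(V)/2)\rceil$ |
| $\mathbb N$ | a motif on $k$ vertices |
| $c_1,c_2,\xi$ | positive constants |

**Problem 1.** *Overlap of a Local Cut*

**Input:** *a cluster $C$ of small high-order conductance, and a non-empty set $C'$ returned by HOSPLOC from a seed in the diffusion core of $C$.*

**Output:** *a lower bound on $\mu(C'\cap C)$.*

## 4 PROPOSED ANALYSIS

Sections 4.1–4.3 give the definitions needed to state the theorem. Section 4.4 contains the proof.

### 4.1 Background: Sweep Sets

Given a vector $q\ge0$, order the vertices as $\pi(1),\pi(2),\dots$ by nonincreasing $q(u)/d(u)$, breaking ties arbitrarily. The $j$th sweep set is $S_j(q)=\{\pi(1),\dots,\pi(j)\}$, and its volume is $\lambda_j(q)$, with $\lambda_0(q)=0$. The left slope of the Lovász–Simonovits curve is

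$$I_x(q,s)=\frac{q(\pi(j))}{d(\pi(j))}\qquad\text{for }\lambda_{j-1}(q)<s\le\lambda_j(q).$$

This is the definition in [7]; in [10] it is displayed at the points $s=\lambda_j(q)$.

Write $a_i=I_x(q,i)$, so that $I_x(q,s)=a_{\lceil s\rceil}$. The list

$$a_1\ge a_2\ge\dots\ge a_{\mu(V)}\ge0$$

consists of $d(u)$ copies of $q(u)/d(u)$ for each vertex $u$, in sweep order. Thus a set $S$ *owns* $\mu(S)$ entries, with sum $q(S)$, and a sweep set owns an initial segment.

### 4.2 High-Order Structure-Preserving Graph Cut

The adjacency tensor has $T(i_1,\dots,i_k)=1$ when these vertices form $\mathbb N$, and $0$ otherwise. The transition tensor is

$$P(i_1,\dots,i_k)=\frac{T(i_1,\dots,i_k)}{\sum_u T(u,i_2,\dots,i_k)}.$$

We set $P=0$ where the denominator vanishes. Any other nonnegative convention works equally well in the proof.

The truncation $[q]_\epsilon$ replaces $q(u)$ by $0$ whenever $q(u)<\epsilon d(u)$. In [10], $\epsilon=1/(1800(l+2)t_{\rm last}2^b)$ for a positive integer $t_{\rm last}$ whose value will not matter.

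**ALGORITHM 1: HOSPLOC [10]**

**Input:** $P$, $M$, a seed $v$, and parameters $\phi,t_{\max},b,c_1,\xi$.

**Output:** a vertex set $C'$.

1. For $t=1,\dots,k-1$, put $q^{(t)}=M^{t-1}\chi_v$ and $r^{(t)}=[q^{(t)}]_\epsilon$.
2. For $t=k,\dots,t_{\max}$, put
$$q^{(t)}(u)=\sum_{i_2,\dots,i_k}P(u,i_2,\dots,i_k)\,r^{(t-1)}(i_2)\cdots r^{(t-k+1)}(i_k),\qquad r^{(t)}=[q^{(t)}]_\epsilon.$$
Stop and return $C'=S_j(q^{(t)})$ if some $j$ satisfies
   - (a) $\Phi(S_j(q^{(t)}))\le\phi$,
   - (b) $\lambda_j(q^{(t)})\ge2^b$,
   - (c) $I_x(q^{(t)},2^b)\ge \xi/(c_1(l+2)2^b)$.
3. If no set has been returned, return $\emptyset$.

All vectors computed are nonnegative. The pseudocode printed in [10] places the empty return inside the loop. Our proof examines only the successful iteration, so it covers both versions.

### 4.3 High-Order Conductance and Diffusion Core

*Definition 1 (High-Order Conductance).* Let $cut(C,\mathbb N)$ be the sum of $T$ over the $k$-tuples meeting both $C$ and $\bar C$. Let $\mu(C,\mathbb N)$ be its sum over the $k$-tuples whose first vertex is in $C$. When the denominator is positive, set

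$$\Phi(C,\mathbb N)=\frac{cut(C,\mathbb N)}{\min\{\mu(C,\mathbb N),\mu(\bar C,\mathbb N)\}}.$$

*Definition 2 (Diffusion Core).* The core $C^{k,\xi}$ consists of the seeds $v\in C$ for which the computed vectors satisfy

$$q^{(t)}(\bar C)\le\xi\,\frac{cut(C,\mathbb N)}{\mu(C,\mathbb N)}.\tag{1}$$

**Remark 1.** The text accompanying [10, Definition 4] describes the mass outside $C$, as in (1). Its displayed formula bounds the mass outside the core, which implies (1) because the core is a subset of $C$. Imposing the bound on the untruncated recursion also implies (1), since that recursion dominates the truncated one entrywise, by induction on $t$. Theorem 1 therefore holds under each reading.

### 4.4 Effectiveness Analysis

**Theorem 1 (Effectiveness of HOSPLOC [10]).** *Suppose that $2c_1\le c_2$ and $\Phi(C,\mathbb N)\le\frac1{c_2(l+2)}$. Every non-empty set $C'$ returned by HOSPLOC from a seed $v\in C^{k,\xi}$ satisfies $\mu(C'\cap C)\ge2^{b-1}$.*

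**Proof.** Let $q$ be the vector at the successful iteration, and put $y=\mu(C'\cap C)$ and $z=\mu(C')$. The set $C'\setminus C$ owns $z-y$ of the entries $a_1\ge\dots\ge a_z$. These sum to at least the $z-y$ smallest, so

$$a_{y+1}+\dots+a_z\le q(C'\setminus C)\le q(\bar C).\tag{2}$$

Suppose that $y<2^{b-1}$. By (b), the sum includes $a_{y+1},\dots,a_{\lceil2^b\rceil}$. These are more than $2^{b-1}$ terms, each at least $\xi/(c_1(l+2)2^b)$ by (c). Hence (2), (1), and Definition 1 give

$$\frac{\xi}{2c_1(l+2)}<q(\bar C)\le\xi\,\frac{cut(C,\mathbb N)}{\mu(C,\mathbb N)}\le\xi\,\Phi(C,\mathbb N)\le\frac{\xi}{c_2(l+2)},$$

which contradicts $2c_1\le c_2$. ∎

**Remark 2.** The upper bound on $q(\bar C)$ unwinds the hypotheses and is shared with [7, 10]. From that point, the earlier proofs take five steps:

1. Introduce the least $j'$ with $\lambda_{j'}(q)\ge2^b$, and check that $S_{j'}(q)\subseteq C'$.
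2. Convert (c) into an upper bound on the degree of each vertex of $S_{j'}(q)$.
3. Sum these bounds over $S_{j'}(q)\setminus C$.
4. Subtract from $\lambda_{j'}(q)$ to bound $\mu(S_{j'}(q)\cap C)$.
5. Pass from $S_{j'}(q)$ back to $C'$.

They need the auxiliary set because (c) gives no lower bound on $q(u)/d(u)$ for the later vertices of $C'$. (Equation (18) of [10] is stated on all of $C'$, but is justified and used only on $S_{j'}(q)$.) Inequality (2) needs no such lower bound and applies to the whole output. The five steps are replaced by (2) and a count of its terms.

## 5 GENERALIZATIONS AND APPLICATIONS

This section records two by-products of the argument. Neither is needed for Theorem 1.

### 5.1 Overlap Certificates for Arbitrary Diffusions

Inequality (2) uses only that $q\ge0$ and that $C'$ is a sweep set of $q$.

**Corollary 1 (Overlap Certificate).** *Let $C'$ be a sweep set of volume $z$ for a vector $q\ge0$, and let $C$ satisfy $q(\bar C)\le\delta$. If an integer $h$ with $1\le h\le z$ satisfies $a_h+\dots+a_z>\delta$, then $\mu(C'\cap C)\ge h$.*

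**Proof.** If $y=\mu(C'\cap C)<h$, then (2) gives $a_h+\dots+a_z\le a_{y+1}+\dots+a_z\le\delta$, a contradiction. ∎

For comparison, the threshold argument at an index $s\le z$ with $a_s>0$ gives

$$\mu(C'\cap C)\ge s-\delta/a_s.\tag{3}$$

This also follows from (2), whose left side is at least $(s-y)a_s$.

The certificate can be much stronger than (3). On a $\Delta$-regular graph, take $q(\pi(i))=\delta/i$ with $\delta>0$, and let $C'=S_j(q)$ with $j\ge2$. The right side of (3) is $s-\Delta\lceil s/\Delta\rceil\le0$ for every $s$. However, for $g=\lfloor(j+1)/e\rfloor$,

$$\sum_{i=g}^{j}\frac\delta i>\delta\ln\frac{j+1}{g}\ge\delta.$$

Corollary 1 with $h=(g-1)\Delta+1$ shows that every $C$ with $q(\bar C)\le\delta$ contains at least $g$ of the $j$ vertices of $C'$.

### 5.2 Signed, Multi-partite, and Weighted Networks

The signed, bipartite, and multi-partite constructions of [10, Section 5] replace $T$ by another nonnegative tensor. With $d$ and $M$ taken from the underlying unsigned, undirected graph, the proof of Theorem 1 applies unchanged.

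The theorem also holds for positive edge weights, provided $l+2>0$. Assign to $\pi(j)$ the interval $(\lambda_{j-1}(q),\lambda_j(q)]$. Let $B\subseteq(0,z]$ be the union of the intervals assigned to $C'\setminus C$, so that $B$ has length $z-y$. The sets $B\setminus(y,z]$ and $(y,z]\setminus B$ have equal length, and the first lies to the left of the second. Since $I_x(q,\cdot)$ is nonincreasing,

$$\int_y^z I_x(q,s)\,ds\le\int_B I_x(q,s)\,ds=q(C'\setminus C).$$

If $y<2^{b-1}$, then (b) and (c) make the left side exceed $\xi/(2c_1(l+2))$, and the same contradiction follows.

## 6 CASE STUDY

We show that equality can hold in Theorem 1.

**Setup.** Let $G$ be two disjoint copies of $K_5$, the first on $\{1,\dots,5\}$, and let $\mathbb N$ be the triangle. Then $\mu(V)=40$ and $l=5$. Take

$$C=\{1,2,3\},\quad v=1,\quad b=4,\quad t_{\max}=3,\quad\phi=\tfrac14,\quad\xi=\tfrac16,\quad c_1=\tfrac1{21},\quad c_2=\tfrac2{21}.$$

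Nine triangles cross the cut, and each vertex lies in six triangles. Counting ordered triples gives $cut(C,\mathbb N)=54$, $\mu(C,\mathbb N)=36$, and $\mu(\bar C,\mathbb N)=84$. Thus $\Phi(C,\mathbb N)=3/2=1/(c_2(l+2))$.

**Diffusion.** The vector $q^{(2)}$ has mass $1/2$ at vertex $1$ and $1/8$ at each of $2,\dots,5$. Since $\epsilon<1/32$, truncation changes nothing. Next, $q^{(3)}$ has mass $3\cdot\frac13\cdot\frac18=\frac18$ at each of $2,\dots,5$, and vanishes elsewhere. The masses outside $C$ at times $1,2,3$ are $0,\frac14,\frac14$. The right side of (1) is $\frac14$, so $v$ is in the core.

**Output.** The sweep set $C'=\{2,3,4,5\}$ has conductance $1/4$ and volume $16$. Also,

$$I_x(q^{(3)},16)=\frac1{32}=\frac{\xi}{c_1(l+2)2^b}.$$

It is therefore the first sweep set to pass (a)–(c). Its overlap with $C$ is $\mu(\{2,3\})=8=2^{b-1}$.

The conclusion thus cannot be improved uniformly over all admissible constants. The example makes no claim about the particular constants used in the experiments of [10].

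## 7 CONCLUSION

We have proved the effectiveness theorem of HOSPLOC by comparing the escaped mass with the smallest entries owned by the output. This removes the auxiliary sweep set and the Markov estimate from the earlier argument, and it yields a stronger overlap certificate. As in [10], the theorem is conditional: it assumes a cluster of small high-order conductance, a seed in its diffusion core, and a non-empty output.
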